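# A Short Proof of the $O^*(n^4)$ Volume Bound, without Warm Starts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Lovász and Vempala that $O^*(n^4)$ membership queries suffice to approximate the volume of a convex body in $\mathbb{R}^n$. Every random walk starts at the origin, the logarithm of the volume is estimated by a Riemann sum, and rounding is the iteration of a single step. The proof includes the sampler and the rounding. It quotes only the Prékopa–Leindler inequality and the matrix Chernoff bound.

## 1 Introduction

Dyer, Frieze and Kannan [5] showed that a randomized algorithm can approximate the volume of a convex body in polynomial time. The number of oracle calls was later reduced to $O^*(n^5)$ by Kannan, Lovász and Simonovits [10], and to $O^*(n^4)$ by Lovász and Vempala [18]. (The asterisk hides logarithmic factors and the error parameters.) Cousins and Vempala [4] reached $O^*(n^3)$ for well-rounded bodies. Faster rounding then gave $O^*(n^{3.5})$ for all bodies [8], and recently $O^*(n^3)$ [16]. Our aim is to prove the theorem of [18], with its stated dependence on every parameter, as simply as possible.

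These algorithms have three parts: a sampler, an annealing scheme that turns samples into a volume, and a rounding procedure. Much of the length of the proofs comes from the demands that the parts make on each other. The sampler needs a warm start, which is taken from the previous phase of the annealing. This makes the samples dependent, and the dependence has to be controlled. The annealing needs a nearly isotropic body, so the rounding has to maintain isotropy along a whole sequence of distributions. That is delicate, since one doubling step can destroy it badly [16].

In [18] the sampler is imported from a separate paper on hit-and-run [17]. The most streamlined treatment we know is that of Kook and Vempala [11], based on the In-and-Out walk [13]. It still passes warm starts from phase to phase and works with dependent samples. Its faster rounding, like those of [8, 16], uses bounds on the Kannan–Lovász–Simonovits (KLS) constant. We avoid all of this by three changes.

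First, we replace the boundary of the body by a Lipschitz penalty, an idea that goes back to Applegate and Kannan [1]. To the penalized density we apply the proximal sampler of Lee, Shen and Tian [14], which Gopi, Lee and Liu [7] showed to be efficient for Lipschitz potentials from any starting point. So every walk can start at the origin, and the samples are independent. Our sampling theorem is essentially the result of [7] for this penalty; we give it a short direct proof.

Second, we anneal through the densities $e^{-a|x|^2/2}$ on the body, as in [4], but with equally spaced values of $a$ and one sample for each. The estimator is a form of thermodynamic integration (see [6]), and its analysis is one application of Chebyshev's inequality. The balance between variance and sampling cost that makes it efficient is due to [4]; see also [12]. If the body lies between concentric balls of radii $1$ and $D$, the cost is $O^*(n^2D^2)$.

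Third, it is now enough to achieve $D=O(n)$, and we never put the body in isotropic position. We restrict a Gaussian of variance $\Theta(n)$ per coordinate to the body, normalize the mean and covariance of that distribution, and repeat with a fresh Gaussian. Each repetition halves the outer radius, up to an additive $O(n)$. This iteration and its analysis (Lemmas 5.2 and 5.3) are, as far as we know, new.

We write $B$ for the Euclidean unit ball.

**Theorem 1.1** *Let $K\subseteq\mathbb{R}^n$ be a convex body given by a membership oracle and a number $R$ with $B\subseteq K\subseteq RB$, and let $0<\varepsilon,\delta\le 1/2$. With probability at least $1-\delta$, one can estimate $\mathrm{vol}(K)$ with relative error at most $\varepsilon$ using*

$$O\left(\Big(\frac{n^4}{\varepsilon^2}\log^7\frac{n}{\varepsilon}+n^4\log^7(2n)\log(2nR)\Big)\log\frac1\delta\right)$$

*oracle calls. In particular, the number of calls is within the bound of [18],*

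$$O\left(\frac{n^4}{\varepsilon^2}\log^9\frac{n}{\varepsilon\delta}+n^4\log^8\frac n\delta\,\log R\right).$$

We work with exact real numbers and Gaussian random variables. The algorithm performs $O^*(n^6)$ arithmetic operations, as in [18]. We assume throughout that $n$ exceeds a suitable absolute constant $n_0$; otherwise replace $K$ by $K\times[-1,1]^{n_0}$.

Section 2 describes the algorithm for a rounded body, Section 3 collects the tools, and Section 4 gives the analysis. Section 5 treats rounding and completes the proof.

## 2 The volume algorithm

For $a\ge0$ let

$$Z(a)=\int_K e^{-a|x|^2/2}\,dx,$$

and let $\mu_a$ be the distribution on $K$ with density $e^{-a|x|^2/2}/Z(a)$. Thus $Z(0)=\mathrm{vol}(K)$. The distance between two distributions always means total variation distance, and $G$ denotes a standard Gaussian vector.

### 2.1 Sampling

Suppose that $B\subseteq K$. The gauge $\|x\|_K=\min\{r\ge0: x\in rK\}$ is sublinear and at most $|x|$, so it is 1-Lipschitz. Hence the penalty

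$$\psi(x)=2n\max(0,\|x\|_K-1)$$

is convex, is $2n$-Lipschitz, and vanishes on $K$. The sampler draws points of $\mathbb{R}^n$ with density nearly proportional to $e^{-\psi(x)-a|x|^2/2}$, and keeps those that fall in $K$. Its input is a number $a>0$, the number $N\geq 1$ of points wanted, and an accuracy $0<\eta\le1/2$.

> **Sampler**
>
> **S1.** Set $\lambda=\big\lceil 8\ln\big(nN(1+1/a)/\eta\big)\big\rceil$, $\ h=1/(32n^2\lambda)$ and $t=1+\lceil\lambda(1+1/(ah))\rceil$.
>
> **S2.** A *run* starts at $x=0$ and makes $t$ steps of the following kind.
>
> - Draw $y$ from $\mathcal N(x,hI)$, and let $\gamma_y=\mathcal N\big(\frac{y}{1+ah},\frac{h}{1+ah}I\big)$.
> - Draw $x_0,x_1,\dots,x_{5\lambda}$ independently from $\gamma_y$. Compute each $\psi(x_j)$ approximately, by $4\lambda$ steps of bisection for $\|x_j\|_K$ in $[0,|x_j|]$.
> - Independently for each $j\ge1$, mark $x_j$ with probability $\min(1,e^{\psi(x_0)-\psi(x_j)-1})$. Move to the first marked point, or to $x_0$ if there is none.
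>
> **S3.** Make $4(N+\lambda)$ independent runs. Return the first $N$ endpoints that lie in $K$, adding copies of $0$ if there are too few.

**Theorem 2.1** *The sampler always makes $O\big((N+\lambda)(1+n^2/a)\lambda^4\big)$ oracle calls. If $B\subseteq K$, the joint distribution of its output is within distance $\eta$ of that of $N$ independent points from $\mu_a$.*

### 2.2 The Riemann sum

Now suppose that $B\subseteq K\subseteq DB$ with $D\le21n$. Section 5 shows how to arrange this. For large $a$, the value $Z(a)$ is almost the full Gaussian integral $(2\pi/a)^{n/2}$. The derivative of $-\ln Z(a)$ is the mean of $|x|^2/2$ under $\mu_a$. We integrate this derivative numerically, with one sample at each node.

> **Volume algorithm**
>
> **V1.** Set $L=\ln(n/\varepsilon)$, $\ \Delta=\varepsilon^2/(1000D^2L)$, $\ m=\lceil(2n+4L)/\Delta\rceil$ and $a_i=i\Delta$.
>
> **V2.** For $i=1,\dots,m$, independently obtain a point $X_i$ from the sampler with $a=a_i$, $N=1$ and $\eta=1/(50m)$.
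>
> **V3.** Return $(2\pi/a_m)^{n/2}e^{W}$, where $W=\frac{\Delta}{2}\sum_{i=1}^m|X_i|^2$.

**Theorem 2.2** *With probability at least $9/10$, the volume algorithm returns $\mathrm{vol}(K)$ with relative error at most $\varepsilon$. It makes $O(n^2D^2\varepsilon^{-2}L^7)$ oracle calls.*

### 2.3 Outline of analysis

One concentration inequality, Lemma 3.2, is used three times.

1. Applied to $\mu_{a_i}$, it shows that the $i$-th term of $W$ has bias and variance at most $\Delta D^2/i$ (Section 4.1).
2. Applied to a transition of the idealized walk, it shows that each step divides Lipschitz constants by $1+ah$ (Section 4.2).
3. Applied to $\gamma_y$, it shows that $\psi$ is nearly constant at the scale of one step, so that S2 simulates the idealized walk (Section 4.3).

The other lemmas of Section 3 are needed only for rounding.

## 3 Analysis tools

Theorems 3.1 and 3.4 are the two results we quote. The lemmas in this section are also standard, but we include their proofs.

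### 3.1 Logconcavity

**Theorem 3.1** (Prékopa–Leindler [15, 20]) *Let $0<s<1$, and let $u,v,w\ge0$ be measurable functions on $\mathbb{R}^n$ with $w((1-s)x+sy)\ge u(x)^{1-s}v(y)^s$ for all $x,y$. Then $\int w\ge(\int u)^{1-s}(\int v)^s$.*

A distribution is *$\alpha$-strongly logconcave* if it has density $e^{-U}$ on a convex set, where $U(x)-\alpha|x|^2/2$ is convex. The following argument is due to Maurey [19] and to Bobkov and Ledoux [2].

**Lemma 3.2** *Let $\alpha>0$, and let $f$ be $b$-Lipschitz on the support of an $\alpha$-strongly logconcave distribution. Then*

$$\mathsf E\,e^{f-\mathsf Ef}\le e^{b^2/(2\alpha)}\qquad\text{and}\qquad \mathrm{Var}\,f\le b^2/\alpha .$$

**Proof.** Assume $\mathsf Ef=0$. Put $u=e^{-sf-U}$ and $v=e^{(1-s)f-U}$ on the support, and $u=v=0$ elsewhere. For $x,y$ in the support and $z=(1-s)x+sy$, strong convexity gives

$$u(x)^{1-s}v(y)^s\le\exp\Big(s(1-s)\big(b|x-y|-\tfrac\alpha2|x-y|^2\big)-U(z)\Big)\le e^{s(1-s)b^2/(2\alpha)}e^{-U(z)}.$$

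By Jensen's inequality $\int u\ge1$, so Theorem 3.1 yields $\mathsf Ee^{(1-s)f}\le e^{(1-s)b^2/(2\alpha)}$. Letting $s\to0$ proves the first claim. Applying it to $\pm\tau f$ gives

$$1+\tfrac{\tau^2}{2}\mathrm{Var}f\le\mathsf E\cosh(\tau f)\le e^{\tau^2b^2/(2\alpha)},$$

and letting $\tau\to0$ proves the second. □

The argument for part (b) of the next lemma is classical; it also appears in [16].

**Lemma 3.3** *Let $X$ have a logconcave density, and let $Y$ be an affine function of $X$ with mean $0$ and variance $1$.*

(a) *$\mathsf P(|Y|\ge r)\le2e^{-r/4}$ for $r\ge2$.*

(b) *If $Y\ge-b$ almost surely, then $b\ge1$.*

**Proof.** The function $F(r)=\mathsf P(Y\ge r)$ is logconcave, by Theorem 3.1 applied to restrictions of the density to parallel halfspaces.

(a) Chebyshev's inequality gives $F(-2)\ge3/4$ and $F(2)\le1/4$. By logconcavity, $F(r)\le3^{-(r+2)/4}$ for $r\ge2$. The same holds for $-Y$.

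(b) Clearly $b>0$. The function $S(r)=F(r-b)$ is logconcave with $S(0)=1$, so $S(r+s)\le S(r)S(s)$ for $r,s\ge0$. Integrating over $r$ and $s$ gives $\frac12\mathsf E[(Y+b)^2]\le(\mathsf E[Y+b])^2$. This says that $1+b^2\le2b^2$. □

### 3.2 Probability

**Theorem 3.4** (Matrix Chernoff bound [22]) *Let $M$ be a sum of independent positive semidefinite $d\times d$ random matrices, each of norm at most $b$. Let $\alpha$ and $\beta$ be the smallest and largest eigenvalues of $\mathsf EM$, and let $0<\theta<1$. Then all eigenvalues of $M$ lie in $[(1-\theta)\alpha,(1+\theta)\beta]$, except with probability at most $2d\,e^{-\theta^2\alpha/(3b)}$.*

This implies a weak form of Rudelson's theorem [21].

**Lemma 3.5** *There is an absolute constant $C$ with the following property. Let $X\in\mathbb{R}^n$ have a logconcave density and mean $\bar x$, and put $\sigma(u)^2=\mathrm{Var}\langle u,X\rangle$. Let $z$ and $A$ be the empirical mean and covariance matrix of $N=\lceil Cn\ln^3n\rceil$ independent copies of $X$. With probability at least $1-n^{-5}$, for all $u\in\mathbb{R}^n$,*

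$$|\langle u,z-\bar x\rangle|\le\tfrac12\sigma(u)\qquad\text{and}\qquad\tfrac12\sigma(u)\le|A^{1/2}u|\le2\sigma(u).\tag{1}$$

**Proof.** The statement is affinely invariant, so assume that $X$ has mean $0$ and covariance $I$. Then $Y=(1,X)\in\mathbb{R}^{n+1}$ satisfies $\mathsf EYY^T=I$. Let $\tilde Y=0$ if some coordinate of $X$ exceeds $40\ln n$ in absolute value, and $\tilde Y=Y$ otherwise.

By Lemma 3.3(a), $\mathsf P(\tilde Y\ne Y)\le2n^{-9}$ and $\mathsf E|Y|^4=O(n^2)$. By Cauchy–Schwarz, the eigenvalues of $\mathsf E\tilde Y\tilde Y^T$ therefore lie in $[0.9,1]$. Also $|\tilde Y|^2=O(n\ln^2n)$. Apply Theorem 3.4 with $\theta=1/4$ to the $N$ copies of $\tilde Y\tilde Y^T$. For large $C$ we obtain

$$\Big\|\frac1N\sum_{j=1}^NY_jY_j^T-I\Big\|\le\frac13,$$

except with probability at most $n^{-6}+2Nn^{-9}\le n^{-5}$. Reading off the blocks of this matrix, we see that $|z|\le1/3$ and that $A=\frac1N\sum_j X_jX_j^T-zz^T$ has its eigenvalues in $[5/9,4/3]$. □

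## 4 Analysis of the volume algorithm

We first deduce Theorem 2.2 from Theorem 2.1, and then prove Theorem 2.1.

### 4.1 Bias and variance

**Proof of Theorem 2.2.** At a cost of $1/50$ in probability, we may assume that the $X_i$ are independent with distributions exactly $\mu_{a_i}$.

The function $f(x)=\Delta|x|^2/2$ is $\Delta D$-Lipschitz on $K$, the distribution $\mu_{a_i}$ is $i\Delta$-strongly logconcave, and $\mathsf Ee^{f(X_i)}=Z(a_{i-1})/Z(a_i)$. Jensen's inequality and Lemma 3.2 give

$$0\le\ln\frac{Z(a_{i-1})}{Z(a_i)}-\mathsf Ef(X_i)\le\frac{\Delta D^2}{2i},\qquad \mathrm{Var}\,f(X_i)\le\frac{\Delta D^2}{i}.$$

Since $n$ is large, $m\le(n/\varepsilon)^4$, and so $\sum_{i\le m}1/i\le5L$. Summing over $i$, we get

$$\Big|\ln\frac{\mathrm{vol}(K)}{Z(a_m)}-\mathsf EW\Big|\le\frac{\varepsilon^2}{400},\qquad\mathrm{Var}\,W\le\frac{\varepsilon^2}{200}.$$

By Chebyshev's inequality, $|W-\mathsf EW|\le\varepsilon/4$ except with probability at most $4/50$. Since $B\subseteq K$, $\mathsf Ee^{|G|^2/4}=2^{n/2}$ and $a_m\ge2n+4L$, we also have

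$$0\le1-\frac{Z(a_m)}{(2\pi/a_m)^{n/2}}\le\mathsf P(|G|^2>a_m)\le2^{n/2}e^{-a_m/4}\le\frac\varepsilon n.$$

So with probability at least $9/10$, the logarithm of the output is within $\varepsilon/2$ of $\ln\mathrm{vol}(K)$. The relative error is then at most $\varepsilon$.

Every call of the sampler has $\lambda=O(L)$. The number of oracle calls is therefore

$$O\Big(L^5\sum_{i=1}^m\Big(1+\frac{n^2}{i\Delta}\Big)\Big)=O\Big(\frac{n^2L^6}{\Delta}\Big)=O\Big(\frac{n^2D^2L^7}{\varepsilon^2}\Big).\qquad\square$$

### 4.2 Mixing from the origin

For the rest of Section 4 we assume only that $B\subseteq K$. Let $\nu$ be the distribution on $\mathbb{R}^n$ with density proportional to $e^{-\psi(x)-a|x|^2/2}$. Conditioning $\nu$ on $K$ gives $\mu_a$.

**Lemma 4.1** $\nu(K)\ge1/2$.

**Proof.** We have $e^{-\psi(x)}=\int_0^\infty2ne^{-2ns}\,\mathbf 1[x\in(1+s)K]\,ds$. By scaling, the integral of $e^{-a|x|^2/2}$ over $(1+s)K$ is at most $(1+s)^nZ(a)\le e^{ns}Z(a)$. Hence

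$$\int_{\mathbb{R}^n} e^{-\psi(x)-a|x|^2/2}\,dx\le Z(a)\int_0^\infty2ne^{-ns}\,ds=2Z(a).\qquad\square$$

Let $\nu_y$ be the conditional distribution of $X\sim\nu$ given $X+\sqrt h\,G=y$, where $G$ is independent of $X$. Its density is proportional to

$$\exp\Big(-\psi(x)-\frac a2|x|^2-\frac{|x-y|^2}{2h}\Big).\tag{2}$$

Thus $\nu_y$ is proportional to $e^{-\psi}\gamma_y$, and it is $\frac{1+ah}{h}$-strongly logconcave. An *ideal step* from $x$ draws $y\sim\mathcal N(x,hI)$ and moves to a point drawn from $\nu_y$. By construction, this step preserves $\nu$. The next proof uses, in dual form, the Wasserstein contraction of [14, 3].

**Lemma 4.2** *After $t$ ideal steps from the origin, the distribution is within distance $\sqrt{nt}\,e^{-\lambda}$ of $\nu$.*

**Proof.** For bounded measurable $f$, put $Qf(y)=\int f\,d\nu_y$. The transition operator is $Pf(x)=\mathsf E\,Qf(x+\sqrt h\,G)$, so $\mathrm{Lip}(Pf)\le\mathrm{Lip}(Qf)$. For a unit vector $u$, differentiating in (2) and then using Cauchy–Schwarz and Lemma 3.2 gives

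$$|\partial_uQf(y)|=\frac1h\big|\mathrm{Cov}_{\nu_y}(f,\langle u,\cdot\rangle)\big|\le\sqrt{\frac{\mathrm{Var}_{\nu_y}f}{h(1+ah)}}.$$

If $0\le f\le1$, this shows that $\mathrm{Lip}(Pf)\le h^{-1/2}$. If $f$ is Lipschitz, a second use of Lemma 3.2 shows that

$$\mathrm{Lip}(Pf)\le\frac{\mathrm{Lip}(f)}{1+ah}.$$

Now let $f$ be the indicator of a measurable set. Since $\ln(1+ah)\ge ah/(1+ah)$, the choice of $t$ gives $\mathrm{Lip}(P^tf)\le h^{-1/2}e^{-\lambda}$. As $\nu$ is stationary,

$$|P^tf(0)-\mathsf E_\nu f|=\big|\mathsf E_\nu[P^tf(0)-P^tf(X)]\big|\le h^{-1/2}e^{-\lambda}\,\mathsf E_\nu|X|.$$

The density of $\nu$ relative to $\mathcal N(0,I/a)$ is nonincreasing on each ray from the origin. Conditioning on the ray shows that $\mathsf E_\nu|X|^2\le n/a$. The lemma follows because $1/(ah)\le t$. □

### 4.3 Simulating the ideal step

The point $x_0$ in S2 tells us the typical value of $\psi$ under $\gamma_y$. An independent reference point is used for the same purpose in [7].

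**Lemma 4.3** *Suppose that S2 uses exact values of $\psi$. Then, for every $y$, the distribution of the next point is within distance $8e^{-\lambda}$ of $\nu_y$.*

**Proof.** Take expectations under $\gamma_y$, which is $(1/h)$-strongly logconcave, and let $\bar\psi=\psi-\mathsf E\psi$. Lemma 3.2 gives

$$\mathsf Ee^{\pm4\lambda\bar\psi}\le e^{(8n\lambda)^2h/2}=e^{\lambda}.\tag{3}$$

By Markov's inequality, $|\bar\psi(x_0)|\le1/2$ except with probability at most $2e^{-\lambda}$. Fix such an $x_0$ and let $g(x)=e^{\psi(x_0)-\psi(x)-1}$. Then $e^{-\bar\psi-3/2}\le g\le e^{-\bar\psi-1/2}$. By Jensen's inequality and (3),

$$\mathsf Eg\ge e^{-3/2},\qquad\mathsf E(g-1)_+\le\mathsf Eg^{4\lambda}\le e^{-\lambda}.$$

So each point is marked with probability $\mathsf E\min(g,1)\ge e^{-3/2}-e^{-\lambda}\ge1/5$. The probability that no point is marked is at most $e^{-\lambda}$.

Relative to $\gamma_y$, the first marked point has density proportional to $\min(g,1)$, while $\nu_y$ has density proportional to $g=\min(g,1)+(g-1)_+$. The distance between these two distributions is at most $\mathsf E(g-1)_+/\mathsf Eg\le5e^{-\lambda}$. □

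**Proof of Theorem 2.1.** A step uses $O(\lambda^2)$ oracle calls, and $t=O((1+n^2/a)\lambda^2)$. This gives the cost.

Next we account for the bisection. A run draws $t(5\lambda+2)$ centered Gaussian increments, each of expected length at most $\sqrt{nh}\le1$. The sum of their lengths bounds the norm of every point in the run, and it is at most $e^\lambda$ except with probability $O(t\lambda e^{-\lambda})$. In that case each value of $\psi$ is computed with error at most $2ne^\lambda2^{-4\lambda}\le e^{-\lambda}$. Each marking probability then has error at most $2e^{-\lambda}$. So a run can be coupled to agree with one that uses exact values, except with probability $O(t\lambda e^{-\lambda})$.

By Lemmas 4.2 and 4.3, the endpoint of a run is therefore within distance $O((t\lambda+\sqrt{nt})e^{-\lambda})$ of $\nu$.

Suppose that the endpoints had distribution exactly $\nu$. Those in $K$ would be independent samples from $\mu_a$. By Lemma 4.1, their number $M$ would satisfy

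$$\mathsf P(M<N)\le2^N\,\mathsf E2^{-M}\le2^N(3/4)^{4(N+\lambda)}\le e^{-\lambda}.$$

Adding the errors of all the runs, the total error is $O(Nn^3(1+1/a)\lambda^4e^{-\lambda})$. This is at most $\eta$ by the choice of $\lambda$, since $n$ is large. □

## 5 Rounding the body

Given $B\subseteq K\subseteq RB$, we look for an affine image of $K$ that lies between $B$ and $21nB$. The basic operation is the following.

> **A round.** Call the sampler on the current body with $a=1/(3200n)$, $N=\lceil Cn\ln^3n\rceil$ and $\eta=n^{-5}$. Let $z$ and $A$ be the empirical mean and covariance of the points. Apply to the body the map
> $$T(x)=4A^{-1/2}(x-z),$$
> or the identity if $A$ is singular.

If $\log_2R\le n^4$, it is enough to perform $\lceil\log_2R\rceil$ rounds. For larger $R$, a union bound over all the rounds would cost factors of $\log\log R$, which Theorem 1.1 does not allow. We therefore group the rounds into *stages* of $\lceil2\log_2n\rceil$ consecutive rounds, and use a test that limits the harm done by a failed stage.

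> **Rounding algorithm**
>
> **R1.** Repeat the following $\lceil\log_nR\rceil$ times. Run a stage on $K$, and let $T$ be the composition of its maps. Test that $TK$ contains $\pm e_1,\dots,\pm e_n$, and that $T(0)$ and the linear part of $T$ both have norm at most $21n$. If so, replace $K$ by $\sqrt n\,TK$. Otherwise keep $K$ as it was before the stage.
>
> **R2.** Run one more stage, with no test or rescaling. Return the resulting body and the accumulated affine map.

**Theorem 5.1** *With probability at least $9/10$, the body returned contains $B$ and is contained in $21nB$. The algorithm makes $O(n^4\log^7n\,\log(nR))$ oracle calls.*

The proof rests on the next lemma. For $a=0$ it is the familiar fact that an isotropic convex body lies in $(n+1)B$ (see [9]). The lemma shows that a Gaussian weight with $a=O(1/n)$ changes this bound only by a constant factor for points within distance $O(n)$ of the origin.

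**Lemma 5.2** *Let $\ell$ be an affine function with mean $0$ and variance $1$ under $\mu_a$. Then every $y\in K$ satisfies*

$$\ell(y)\le n+1+\frac a4|y|^2.$$

**Proof.** Let $\phi(x)=(1+\ell(x))^2e^{-a|x|^2/2}$. For $0\le s<1$, the map $x\mapsto x+s(y-x)$ sends $K$ into itself. Since $\phi\geq 0$,

$$(1-s)^n\int_K\phi(x+s(y-x))\,dx\le\int_K\phi(x)\,dx.$$

Equality holds at $s=0$, so the derivative of the left side there is at most $0$. After division by $Z(a)$, this says that for $X\sim\mu_a$,

$$2\,\mathsf E\big[(1+\ell(X))(\ell(y)-\ell(X))\big]\le\mathsf E\big[(1+\ell(X))^2\,(n+a\langle X,y-X\rangle)\big].$$

The left side equals $2(\ell(y)-1)$. The right side is at most $2(n+a|y|^2/4)$, because $\langle X,y-X\rangle\le|y|^2/4$ and $\mathsf E[(1+\ell(X))^2]=2$. □

**Lemma 5.3** *Let $B\subseteq K$. With probability at least $1-2n^{-5}$, the map $T$ of a round satisfies*

$$B\subseteq TK\qquad\text{and}\qquad|T(y)|\le10n+\tfrac12|y|\quad\text{for all }y\in K.$$

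**Proof.** By Theorem 2.1 and Lemma 3.5, the inequalities (1) hold for $X\sim\mu_a$ with the stated probability. Assume that they do.

Let $u\ne0$. Lemma 3.3(b), applied to $\langle u,\bar x-X\rangle/\sigma(u)$, together with (1) gives

$$\max_{y\in K}\langle u,y-z\rangle\ge\sigma(u)-\tfrac12\sigma(u)\ge\tfrac14|A^{1/2}u|.$$

Comparing support functions, we get $z+\frac14A^{1/2}B\subseteq K$. This is the inclusion $B\subseteq TK$.

For $y\in K$, Lemma 5.2 and (1) give

$$\langle u,y-z\rangle\le\Big(n+\frac32+\frac a4|y|^2\Big)\cdot2|A^{1/2}u|.$$

Since this holds for every $u$, we have $|T(y)|\le8n+12+2a|y|^2$. If $|y|\le40n$, this is at most $10n$. If $|y|>40n$, the point $y'=40n\,y/|y|$ lies in $K$, and

$$|T(y)|=\Big|T(0)+\frac{|y|}{40n}\big(T(y')-T(0)\big)\Big|\le10n+\frac{|y|}{40n}\cdot20n.\qquad\square$$

**Proof of Theorem 5.1.** Consider a stage that starts with $B\subseteq K$. Iterating Lemma 5.3 shows that, with probability at least $1-n^{-4}$, its map satisfies

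$$B\subseteq TK\qquad\text{and}\qquad|T(y)|\le20n+\frac{|y|}{n^2}\quad\text{for all }y\in K.\tag{4}$$

Such a map sends $B$ into $21nB$, so it passes the test in R1.

The convex hull of the points $\pm\sqrt n\,e_i$ contains $B$. Hence R1 always preserves the inclusion $B\subseteq K$, whether or not (4) holds.

Let $\rho\ge1$ and $\rho'$ be the values of $\max_{y\in K}|y|$ before and after one repetition of R1. If (4) holds, then $\rho'\le20n^{3/2}+n^{-3/2}\rho$. In every case the test ensures that $\rho'\le42n^{3/2}\rho$. So, conditionally on the past,

$$\mathsf E\rho'\le20n^{3/2}+\big(n^{-3/2}+42n^{-5/2}\big)\rho\le20n^{3/2}+\frac\rho n.$$

Initially $\rho\le R$, so at the end of R1 we have $\mathsf E\rho\le40n^{3/2}+1$. By Markov's inequality, $\rho\le n^2$ with probability $1-O(n^{-1/2})$. If this happens and the stage in R2 satisfies (4), the body returned lies between $B$ and $(20n+1)B$.

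There are $O(\log(nR))$ rounds. Each has $\lambda=O(\log n)$, so by Theorem 2.1 it makes $O(n\log^3n\cdot n^3\log^4n)$ oracle calls. Each test makes $2n$ more. □

**Proof of Theorem 1.1.** Run the rounding algorithm, and run the volume algorithm on its output with $D=21n$. Divide the estimate by the absolute determinant of the accumulated map. By Theorems 5.1 and 2.2, the result has relative error at most $\varepsilon$ with probability at least $4/5$. The number of oracle calls is always

$$O\Big(\frac{n^4}{\varepsilon^2}\log^7\frac n\varepsilon+n^4\log^7n\,\log(nR)\Big).$$

The median of $O(\log(1/\delta))$ independent repetitions has relative error at most $\varepsilon$ with probability at least $1-\delta$. □

## 6 Concluding remarks

1. For bodies with $B\subseteq K\subseteq O^*(\sqrt n)B$, Theorem 2.2 gives the $O^*(n^3)$ bound of Cousins and Vempala [4]. The only result quoted in that part of the proof is the Prékopa–Leindler inequality.

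2. The schedule in the volume algorithm is fixed in advance, and no run uses the result of another. Once the body is rounded, all the runs can be made in parallel.

3. Our rounding is slower than that of [16] by a factor of about $n$, and it does not produce isotropic position. The ratio $D=O(n)$ cannot be improved, as the simplex shows. It would be interesting to have an equally short proof of the cubic bound for all convex bodies.

## References

[1] D. Applegate and R. Kannan: Sampling and integration of near log-concave functions, *Proc. 23rd ACM STOC* (1991), 156–163.

[2] S. G. Bobkov and M. Ledoux: From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities, *Geom. Funct. Anal.* **10** (2000), 1028–1052.

[3] Y. Chen, S. Chewi, A. Salim and A. Wibisono: Improved analysis for a proximal algorithm for sampling, *Proc. COLT* (2022), 2984–3014.

[4] B. Cousins and S. Vempala: Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume, *SIAM J. Comput.* **47** (2018), 1237–1273.

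[5] M. Dyer, A. Frieze and R. Kannan: A random polynomial-time algorithm for approximating the volume of convex bodies, *J. ACM* **38** (1991), 1–17.

[6] A. Gelman and X.-L. Meng: Simulating normalizing constants: from importance sampling to bridge sampling to path sampling, *Statist. Sci.* **13** (1998), 163–185.

[7] S. Gopi, Y. T. Lee and D. Liu: Private convex optimization via exponential mechanism, *Proc. COLT* (2022); arXiv:2203.00263.

[8] H. Jia, A. Laddha, Y. T. Lee and S. Vempala: Reducing isotropy and volume to KLS: faster rounding and volume algorithms, arXiv:2008.02146.

[9] R. Kannan, L. Lovász and M. Simonovits: Isoperimetric problems for convex bodies and a localization lemma, *Discrete Comput. Geom.* **13** (1995), 541–559.

[10] R. Kannan, L. Lovász and M. Simonovits: Random walks and an $O^*(n^5)$ volume algorithm for convex bodies, *Random Structures and Algorithms* **11** (1997), 1–50.

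[11] Y. Kook and S. Vempala: Sampling and integration of logconcave functions by algorithmic diffusion, arXiv:2411.13462.

[12] Y. Kook and S. Vempala: Thin-shell stability of Gaussian cooling: logconcave sampling with sesteric complexity from a cold start, arXiv:2609.15884.

[13] Y. Kook, S. Vempala and M. S. Zhang: In-and-Out: algorithmic diffusion for sampling convex bodies, arXiv:2405.01425.

[14] Y. T. Lee, R. Shen and K. Tian: Structured logconcave sampling with a restricted Gaussian oracle, *Proc. COLT* (2021), 2993–3050.

[15] L. Leindler: On a certain converse of Hölder's inequality II, *Acta Sci. Math. Szeged* **33** (1972), 217–223.

[16] Y. P. Liu, R. Peng, A. Stepin and C. Tang: Near-optimal oracle bounds for isotropic rounding, arXiv:2610.06706.

[17] L. Lovász and S. Vempala: Hit-and-run from a corner, *SIAM J. Comput.* **35** (2006), 985–1005.

[18] L. Lovász and S. Vempala: Simulated annealing in convex bodies and an $O^*(n^4)$ volume algorithm, *J. Comput. Syst. Sci.* **72** (2006), 392–417. The bound quoted is Theorem 1.1 of the version dated June 10, 2004.

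[19] B. Maurey: Some deviation inequalities, *Geom. Funct. Anal.* **1** (1991), 188–197.

[20] A. Prékopa: On logarithmic concave measures and functions, *Acta Sci. Math. Szeged* **34** (1973), 335–343.

[21] M. Rudelson: Random vectors in the isotropic position, *J. Funct. Anal.* **164** (1999), 60–72.

[22] J. A. Tropp: User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* **12** (2012), 389–434.
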